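\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Utility Gap between Pure and Approximate Differential Privacy\\ for Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much noise can be saved by relaxing $\e$-differential privacy to $(\e,\delta)$-differential privacy. Our results cover vector-valued queries whose answer can change in only $N$ ways between neighboring datasets, such as linear queries on a finite universe, and they do not depend on the dimension. We prove that, for every $\e'>\e$, every $(\e,\delta)$-private noise distribution is within total variation distance $2N\delta/(e^{\e'}-e^\e)$ of a purely $\e'$-private one. Let $m=\min(\e,1)/\delta$, let $0<\gamma\le1$, and let $k$ be a positive integer with $\log N\le k(\log m-10/\gamma)$. We show that pure $(1+\gamma)\e$-privacy needs at most $(1+\gamma)k$ times the noise amplitude of $(\e,\delta)$-privacy, in every norm, and at most $(1+\gamma)k$ times the Euclidean noise power. For $\e\le1$, the factor $k$ is asymptotically best possible for every $k$, as $m\to\infty$ and $\gamma\to0$ slowly. For amplitude it is attained by the truncated Laplacian mechanism on a histogram. The bounds extend to arbitrary mechanisms for linear queries on large datasets. Our constructions are not claimed to be computationally efficient.
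\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{DMNS06} limits the influence of one individual on the distribution of a released statistic. In its pure form, the probability of any event may change by a factor of at most $e^\e$. In its approximate form \citep{DKMMN06}, it may change by a further additive $\delta$. The approximate form allows rare but complete failures of privacy, so one would like to know how much accuracy is gained in exchange.

\citet{GDGK} studied this question for one real-valued query. For unit sensitivity, their truncated Laplacian mechanism cuts off Laplacian noise at
\begin{align}
A=\frac1\e\log\Big(1+\frac{e^\e-1}{2\delta}\Big), \label{eq:A}
\end{align}
and they proved that it has asymptotically minimum amplitude and power in high privacy regimes. Their formulas show that $\delta$ saves almost nothing for a single query when $\delta\ll\e$. They also suggested attaching a light tail to the noise, so that no output identifies the dataset with certainty.

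For vector-valued queries the savings can be large. On a histogram with $n$ bins, truncated Laplacian noise has maximum error at most $A$, whereas pure privacy forces an error of order $(\log n)/\e$; separations of this kind are well known \citep{Vadhan17}. For $d$ linear queries on a universe of size $U$, \citet{HT10} showed that the gap in squared Euclidean error can be of order $\log(U/d)$. \citet[Question 2]{NTZ13} asked how large the gap can be for linear queries, and proved the upper bound $O(\log(U/d)\,\mathrm{polylog}\,d)$ for squared error. The dependence on $\delta$ is known up to constant factors for particular workloads, including marginals \citep{SU16} and prefix sums \citep{HL26}. For nonlinear queries and unrestricted mechanisms, the gap can be polynomial \citep{De12}.

A related line of work converts approximate guarantees into pure ones. For a single pair of distributions this only requires a small change in total variation \citep{DRV10,KS14}. The difficulty with a whole mechanism is that repairing one privacy constraint breaks others. The general conversion of \citet{LWMW25} preserves accuracy when $\delta$ is exponentially small in the output dimension. \citet{BNS18} gave a conversion for non-interactive protocols in the local model.

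\subsection{Our Contributions}

Let $N$ be the number of nonzero values taken by $q(D)-q(D')$ on neighboring datasets. We assume that $N$ is finite. A linear query on a universe of size $U$ has $N\le2U$, however many coordinates it has. Put $m=\min(\e,1)/\delta$. We make three contributions.

First, we show that every $(\e,\delta)$-private noise distribution is within total variation distance
\[
\frac{2N\delta}{e^{\e'}-e^\e}
\]
of a purely $\e'$-private one (Theorem~\ref{thm:pure}). There is no assumption on the noise and no dependence on the dimension. The key step is to discard a small part of the noise, chosen so that the repairs to the remainder do not multiply. It adapts the argument by which \citet{Petridis12} proved the sumset inequality of \citet{Plunnecke70}.

Second, we bound the utility gap (Theorem~\ref{thm:main}). If $0<\gamma\le1$ and $k$ is a positive integer with $\log N\le k(\log m-10/\gamma)$, then pure $(1+\gamma)\e$-privacy costs at most $(1+\gamma)k$ times as much as $(\e,\delta)$-privacy. The cost may be the expected error in any norm, or the expected squared Euclidean error. In particular, if $N=o(m)$, then $\delta$ can be set to zero at the price of a factor $1+o(1)$ in $\e$ and in the error. For squared error, the theorem removes the $\mathrm{polylog}\,d$ factor of \citet{NTZ13}, with $\log U$ in place of $\log(U/d)$, and it gives the dependence on $\delta$ and the leading constant. We know of no comparable earlier bound for arbitrary norms.

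Third, we show that the factor $k$ is asymptotically tight for every $k$, when $\e\le1$ and $m\to\infty$ (Theorem~\ref{thm:tight}). The extremal example for amplitude is the truncated Laplacian mechanism on a histogram. In this sense no query, norm or noise distribution gains more from $\delta$ than that mechanism does. For noise power, Gaussian noise on a random workload is extremal.

We also go beyond additive noise. For linear queries, the gap bound applies to any mechanism that is accurate on all datasets of size at most $U/\delta$ (Theorem~\ref{thm:linear}). For an arbitrary algorithm on $n$ records, and a given product distribution on its inputs, we find a purely $2\e'$-private algorithm that nearly agrees with it on average, provided $nU\delta\ll\e'-\e$ (Theorem~\ref{thm:any}).

\subsection{Organization}

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:upper} proves the upper bound on the gap, and Section~\ref{sec:lower} gives the two extremal examples. Section~\ref{sec:tight} compares the bounds. Section~\ref{sec:beyond} treats mechanisms that do not add noise, and Section~\ref{sec:conclusion} discusses what remains open.

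\section{Problem Formulation}\label{sec:formulation}

In this section we express privacy as an inequality between measures and define the two costs. Logarithms are natural.

\begin{definition}[\citealp{DKMMN06}]
A mechanism $\M$ is $(\e,\delta)$-differentially private if
\[
\Pr[\M(D)\in B]\le e^\e\Pr[\M(D')\in B]+\delta
\]
for all neighboring datasets $D,D'$ and all measurable $B$. It is purely $\e$-private if this holds with $\delta=0$.
\end{definition}

\begin{definition}[Increment Set]
The increment set $S$ of a query $q$ with values in $\R^d$ consists of the nonzero vectors $q(D)-q(D')$, where $D$ and $D'$ are neighbors. We assume that $S$ is finite and nonempty, and write $N$ for its size.
\end{definition}

We have $S=-S$, so $N\ge2$. A \emph{linear query} is a map $q(h)=\sum_{j=1}^Uh_ja_j$, where $a_j\in\R^d$ and $h\in\Z_{\ge0}^U$ is the histogram of the dataset. Two histograms are neighbors if they differ by a standard basis vector $e_j$. The increments are the nonzero vectors $\pm a_j$, so every finite symmetric set of nonzero vectors is an increment set.

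For a finite measure $\mu$, let $|\mu|$ be its total mass and $\tau_v\mu$ its translate by $v$. The measures $\mu\vee\nu$, $\mu\wedge\nu$ and $(\mu-\nu)_+$ are defined by taking the pointwise maximum, minimum and positive part of densities with respect to any common dominating measure. Thus
\begin{align}
|\mu\vee\nu|+|\mu\wedge\nu|=|\mu|+|\nu|. \label{eq:modular}
\end{align}
The total variation distance between probability measures is $\TV(P,Q)=1-|P\wedge Q|$.

A noise-adding mechanism releases $q(D)+X$, where $X$ has a fixed distribution $P$. Since $|(\mu-\nu)_+|=\sup_B(\mu(B)-\nu(B))$, the mechanism is $(\e,\delta)$-differentially private exactly when
\begin{align}
|(\tau_vP-e^\e P)_+|\le\delta\qquad\text{for all }v\in S. \label{eq:dp}
\end{align}
We then call $P$ an $(\e,\delta)$-private noise distribution. Taking infima over such distributions, define
\begin{align*}
V_1^*(\e,\delta)&:=\inf\E\|X\| &&\text{(minimum noise amplitude, in a given norm $\|\cdot\|$)},\\
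V_2^*(\e,\delta)&:=\inf\E\|X\|_2^2 &&\text{(minimum noise power)}.
\end{align*}
We treat the two together by calling $\E\|X\|^r$ the \emph{cost} of $X$. The norm is arbitrary for $r=1$ and Euclidean for $r=2$. For $\e,\delta>0$ we write
\[
\bar\e:=\min(\e,1),\qquad m:=\bar\e/\delta,\qquad \Delta:=\max_{v\in S}\|v\|.
\]

\section{Upper Bound: From Approximate to Pure Privacy}\label{sec:upper}

In this section we turn any $(\e,\delta)$-private noise into purely private noise. Theorem~\ref{thm:pure} removes a small $\delta$, Theorem~\ref{thm:sum} makes $\delta$ small, and Theorem~\ref{thm:main} accounts for the cost.

We begin with the idea behind the first step. The natural way to repair \eqref{eq:dp} is to add mass wherever the noise decays too quickly, that is, to apply
\begin{align}
T\mu:=\mu\vee\bigvee_{v\in S}e^{-\e}\tau_v\mu . \label{eq:T}
\end{align}
One application adds mass at most $Ne^{-\e}\delta$ to $P$. But the new mass needs repair in its turn, and a single atom can spread to a number of points that is exponential in the dimension. We avoid this by starting from a well-chosen part $F$ of $P$. As in \citet{Petridis12}, $F$ is chosen by a minimization, and its minimality controls all the iterates $T^jF$. We then mix the iterates with geometric weights, much as the staircase mechanism mixes uniform distributions \citep{GV16}.

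The following lemma is stated for a general group, which we will need in Section~\ref{sec:beyond}.

\begin{lemma}\label{lem:key}
Let an abelian group act on a measurable space by measurable maps, and let $\tau_v$ denote its action on measures. Let $S$ be a finite subset of the group, let $\e'>\e\ge0$, and define $T$ by \eqref{eq:T}. If a probability measure $P$ satisfies
\[
\beta:=\frac{2(|TP|-1)}{e^{\e'-\e}-1}<1,
\]
then there is a probability measure $P'$ with $\TV(P,P')\le\beta$ and $\tau_vP'\le e^{\e'}P'$ for all $v\in S$.
\end{lemma}

\begin{proof}
Put $t=(e^{\e'-\e}-1)/2$, so that $|TP|=1+t\beta$.

\emph{1. The choice of $F$.} Let $F$ minimize
\[
|TF|-(1+t)|F|
\]
over all measures $0\le F\le P$. To see that the minimum is attained, write $F=uP$. The objective is a convex continuous function of $u$ on the closed bounded convex set $\{0\le u\le1\}\subset L^2(P)$. It is therefore weakly lower semicontinuous on a weakly compact set.

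Call $c\,\tau_wF$ a \emph{copy} of $F$, for any $c>0$ and any group element $w$. Every copy $F'$ satisfies
\begin{align}
|TF'|-|T\mu|\le(1+t)\big(|F'|-|\mu|\big)\qquad\text{for all }0\le\mu\le F'. \label{eq:min}
\end{align}
For $F'=F$ this follows from minimality. It passes to copies because $c\,\tau_w$ is an order-preserving bijection that multiplies all masses by $c$, and it commutes with $T$ since the group is abelian.

\emph{2. The growth of the iterates.} For any finite measure $H$ we have $T(H\vee F')=TH\vee TF'$ and $T(H\wedge F')\le TH\wedge TF'$. By \eqref{eq:modular} and \eqref{eq:min},
\begin{align}
|T(H\vee F')|-|TH|&\le|TF'|-|T(H\wedge F')|\nonumber\\
&\le(1+t)\big(|F'|-|H\wedge F'|\big)=(1+t)\big(|H\vee F'|-|H|\big). \label{eq:step}
\end{align}
The measure $T^jF$ is the maximum of finitely many copies, one of which is $F$. Start from $H=F$, adjoin the other copies one at a time, and sum \eqref{eq:step}. This gives
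\[
|T^{j+1}F|-|TF|\le(1+t)\big(|T^jF|-|F|\big).
\]
With $b_j=|T^jF|-|F|$, this reads $b_{j+1}\le b_1+(1+t)b_j$. Since $b_0=0$,
\begin{align}
b_j\le\frac{b_1}{t}\big((1+t)^j-1\big). \label{eq:growth}
\end{align}

\emph{3. The geometric mixture.} Put $\theta=e^{\e-\e'}=1/(1+2t)$ and
\[
G=(1-\theta)\sum_{j\ge0}\theta^j\,T^jF .
\]
Then $G\ge F$. Since $(1-\theta)\sum_j\theta^j(1+t)^j=2$, inequality \eqref{eq:growth} gives $|G|-|F|\le b_1/t$. For $v\in S$ we have $\tau_vT^jF\le e^\e T^{j+1}F$, and hence
\[
\tau_vG\le e^\e\theta^{-1}G=e^{\e'}G .
\]

\emph{4. The distance to $P$.} Comparing the objective at $F$ and at $P$ gives $b_1-t|F|\le t\beta-t$. Therefore
\[
\big(|G|-|F|\big)+\big(1-|F|\big)\le\beta .
\]
In particular $|F|>0$, and we can set $P'=G/|G|$. Both $P$ and $P'$ dominate $F/\max(1,|G|)$. If $|G|\le1$, then $\TV(P,P')\le1-|F|\le\beta$. Otherwise $\TV(P,P')\le(|G|-|F|)/|G|\le\beta$.
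\end{proof}

\begin{theorem}[Removing $\delta$]\label{thm:pure}
Let $P$ be an $(\e,\delta)$-private noise distribution for an increment set of size $N$, and let $\e'>\e\ge0$. There is a purely $\e'$-private noise distribution $P'$ with
\[
\TV(P,P')\le\frac{2N\delta}{e^{\e'}-e^\e}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:dp},
\[
|TP|-1\le\sum_{v\in S}|(e^{-\e}\tau_vP-P)_+|\le Ne^{-\e}\delta .
\]
If the claimed bound is less than $1$, apply Lemma~\ref{lem:key}. Otherwise any purely $\e'$-private noise will do, for example $\sum_{v\in S}\xi_vv$ with independent Laplacian coefficients $\xi_v$ of scale $1/\e'$.
\end{proof}

Next we reduce $\delta$. The truncated Laplacian distribution has an outer layer of mass $\delta$, and the layers behind it grow by a factor $e^\e$ each. We show that every private noise has layers that grow at most this fast. A sum of $k$ independent copies can absorb a shift in any of its terms, so privacy fails only when all the terms lie in shallow layers.

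\begin{theorem}[Reducing $\delta$]\label{thm:sum}
Let $P$ be $(\e,\delta)$-private, let $k\ge1$ be an integer, and let $\eta>0$. The sum of $k$ independent samples from $P$ is $(\e+\eta,\delta_k)$-private, where
\[
\delta_k=\delta\Big(\delta\,e^{1+\e/\eta}\big(1+\tfrac1\eta\big)\Big)^{k-1}.
\]
This holds even if $S$ is infinite.
\end{theorem}

\begin{proof}
Assume $k\ge2$, fix $v\in S$, and write $\tau=\tau_v$. Choose a measurable $s:\R^d\to[0,1]$ with $\tau(sP)=\tau P\wedge e^\e P$. By \eqref{eq:dp}, $|(1-s)P|\le\delta$. Define
\[
u_j(x)=\big(1-s(x+jv)\big)\prod_{i=0}^{j-1}s(x+iv)\quad(j\ge0),\qquad
u_\infty(x)=\prod_{i\ge0}s(x+iv).
\]
These functions sum to $1$. They satisfy $u_{j+1}(x)=s(x)u_j(x+v)$ and $u_\infty(x)=s(x)u_\infty(x+v)$. So the layers $P_j=u_jP$ satisfy
\begin{align}
\tau P_{j+1}\le e^\e P_j,\qquad \tau P_\infty\le e^\e P_\infty,\qquad |P_j|\le\delta e^{j\e}. \label{eq:layers}
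\end{align}
The last inequality follows from the first and from $|P_0|\le\delta$.

Let $Q$ be the $k$-fold convolution of $P$. Write $Q=Q_\infty+\sum_{n\ge0}Q_n$, where
\[
Q_n=\sum_{j_1+\dots+j_k=n}P_{j_1}*\dots*P_{j_k}
\]
and $Q_\infty$ collects the terms with a factor $P_\infty$. A convolution can be translated by translating any one factor. Hence $\tau Q_\infty\le e^\e Q_\infty$.

For $n\ge1$, split each term of $Q_n$ into $k$ parts with weights $j_i/n$, and translate the $i$th factor in the $i$th part. By \eqref{eq:layers}, this lowers $j_i$ by one at the price of a factor $e^\e$. The term of $Q_{n-1}$ indexed by $(j_1',\dots,j_k')$ receives total weight $\sum_i(j_i'+1)/n=(n+k-1)/n$. Thus
\[
\tau Q_n\le e^\e\Big(1+\frac{k-1}{n}\Big)Q_{n-1}.
\]
Let $n_0=\lfloor(k-1)/\eta\rfloor$. For $n>n_0$ the factor in parentheses is at most $e^\eta$. Summing over $n$, we get
\[
\tau Q\le e^{\e+\eta}Q+\tau Q_0+e^\e\sum_{n=1}^{n_0}\frac{k-1}{n}\,Q_{n-1}.
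\]
By \eqref{eq:layers}, $|Q_{n-1}|\le\delta^ke^{(n-1)\e}\binom{n+k-2}{k-1}$. Also $\frac{k-1}{n}\binom{n+k-2}{k-1}=\binom{n+k-2}{k-2}$. Therefore
\[
|(\tau Q-e^{\e+\eta}Q)_+|\le\delta^k\sum_{n=0}^{n_0}e^{n\e}\binom{n+k-2}{k-2}
\le\delta^ke^{n_0\e}\binom{n_0+k-1}{k-1}\le\delta_k,
\]
where the last step uses $\binom ab\le(ea/b)^b$.
\end{proof}

Closeness in total variation does not by itself control the cost. To correct the tails, we need a crude lower bound on the cost of any private noise.

\begin{lemma}\label{lem:crude}
If $m\ge11$, then every $(\e,\delta)$-private noise $X$ satisfies $\E\|X\|^r\ge\frac18e^{-\e}\big(\frac{\Delta}{2\bar\e}\big)^r$.
\end{lemma}

\begin{proof}
Take $v\in S$ with $\|v\|=\Delta$. Let $n=\lceil1/\bar\e\rceil$, so that $(n-1)\e\le1$ and $n\le2/\bar\e$. The ball $B=\{x:\|x\|<n\Delta/2\}$ is disjoint from $B+nv$. Applying \eqref{eq:dp} $n$ times,
\[
P(B)\le e^{n\e}P(B+nv)+n\delta e^{(n-1)\e}\le e^{1+\e}\big(1-P(B)\big)+\frac{2e}{m}.
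\]
Since $2e/m\le1/2$ and $1+e^{1+\e}\le4e^\e$, we obtain $1-P(B)\ge e^{-\e}/8$. Outside $B$ we have $\|x\|\ge\Delta/(2\bar\e)$.
\end{proof}

\begin{theorem}[Upper Bound on the Utility Gap]\label{thm:main}
Let $\e,\delta>0$, $0<\gamma\le1$ and $r\in\{1,2\}$. Let $k\ge1$ be an integer such that
\begin{align}
\log N\le k\Big(\log m-\frac{10}{\gamma}\Big). \label{eq:condition}
\end{align}
For every $(\e,\delta)$-private noise of finite cost, there is a purely $(1+\gamma)\e$-private noise whose cost is at most $(1+\gamma)k$ times as large. In particular,
\[
V_r^*\big((1+\gamma)\e,0\big)\le(1+\gamma)\,k\,V_r^*(\e,\delta).
\]
For $k=1$, condition \eqref{eq:condition} can be replaced by $N\le\gamma^4m/14400$.
\end{theorem}

\begin{proof}
Put $\eta=\gamma\e/3$ and $C=e^{10/\gamma}$. Then \eqref{eq:condition} says that $N\le(m/C)^k$, which implies $m\ge11$. From $1/\gamma\le e^{1/\gamma-1}$ we get
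\begin{align}
\frac4\gamma e^{1+3/\gamma}\le C,\qquad \frac{14400}{\gamma^4}\le C. \label{eq:C}
\end{align}
Let $X$ be the given noise. If $r=2$, subtract its mean, which preserves privacy and does not increase the cost. Let $Y$ be the sum of $k$ independent copies of $X$. Then
\[
\E\|Y\|^r\le W:=k\,\E\|X\|^r,
\]
by the triangle inequality for $r=1$ and by orthogonality for $r=2$.

We have $1+1/\eta\le4/(\gamma\bar\e)$. So Theorem~\ref{thm:sum} and \eqref{eq:C} show that $Y$ is $(\e+\eta,\delta(C/m)^{k-1})$-private. By Theorem~\ref{thm:pure}, there is a purely $(\e+2\eta)$-private noise $Y'$ whose total variation distance $\beta$ from $Y$ satisfies
\begin{align}
\beta\le\frac{2N\delta(C/m)^{k-1}}{e^\e\eta}
\le\frac{6e^{-\e}}{\gamma}\cdot\frac Nm\Big(\frac Cm\Big)^{k-1}
\le\frac{\gamma^3e^{-\e}}{2400}. \label{eq:beta}
\end{align}
The alternative condition for $k=1$ also implies \eqref{eq:beta} and $m\ge11$.

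Let $R=\max(W^{1/r},\Delta/\eta)$ and $w(x)=e^{-\|x\|/R}$. Let $Z$ have the distribution of $Y'$, multiplied by $w$ and normalized. A shift by $v\in S$ changes $w$ by a factor of at most $e^\eta$. So $Z$ is purely private with parameter $\e+3\eta=(1+\gamma)\e$.

It remains to bound the cost of $Z$. Since $\Delta/\eta\le\frac6\gamma\cdot\frac{\Delta}{2\bar\e}$, Lemma~\ref{lem:crude} gives
\begin{align}
R^r\le288\,e^\e W/\gamma^2. \label{eq:R}
\end{align}
Put $a=\E w(Y)$. By Jensen's inequality, $a\ge1/e$. Since $w$ decreases with $\|x\|$, Chebyshev's association inequality gives $\E[w(Y)\|Y\|^r]\le aW$. Moreover $0\le w\le1$ and $0\le w(x)\|x\|^r\le R^r$. Using \eqref{eq:beta} and \eqref{eq:R}, we conclude that
\[
\E\|Z\|^r=\frac{\E[w(Y')\|Y'\|^r]}{\E w(Y')}
\le\frac{aW+\beta R^r}{a-\beta}
\le\frac{W+e\beta R^r}{1-e\beta}
\le\frac{1+\gamma/3}{1-\gamma/3}\,W\le(1+\gamma)W. \qedhere
\]
\end{proof}

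\section{Lower Bound: Truncated Laplacian and Gaussian Mechanisms}\label{sec:lower}

In this section we give queries with a large gap. Throughout, $0<\e\le1$, $m=\e/\delta\ge3$ and $\e\le\e'\le2\e$.

The first example is the usual packing argument for histograms, arranged so that it does not lose a factor of two.

\begin{theorem}[Lower Bound on the Gap in Noise Amplitude]\label{thm:hist}
Let $S=\{\pm e_1,\dots,\pm e_n\}\subset\R^n$, with the norm $\|\cdot\|_\infty$. Then
\[
V_1^*(\e,\delta)\le\frac{\log(1+m)}{\e},\qquad
V_1^*(\e',0)\ge\frac{\log n-3}{\e'}.
\]
Moreover, every purely $\e'$-private noise has total variation distance at least $1-e^2(1+m)^{\e'/\e}/n$ from the product of $n$ truncated Laplacian distributions.
\end{theorem}

\begin{proof}
By \citet[Theorem 1]{GDGK}, the density proportional to $e^{-\e|x|}$ on $[-A,A]$, with $A$ as in \eqref{eq:A}, is $(\e,\delta)$-private for shifts of size at most $1$. Each increment changes one coordinate, so the product of $n$ such distributions is $(\e,\delta)$-private for $S$. Its maximum error is at most $A\le\log(1+m)/\e$.

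Now let $P$ be purely $\e'$-private. Fix $u\ge0$, and put $B=[-u,u]^n$ and $j=\lfloor u\rfloor+1$. For each $i$, split $B$ into $B_i^+=\{x\in B:x_i\ge0\}$ and $B_i^-=B\setminus B_i^+$. A point of $B_i^+ + je_i$ or $B_i^- - je_i$ exceeds $u$ in absolute value in coordinate $i$ only, and the sign of that coordinate tells the two sets apart. So these $2n$ sets are disjoint. By pure privacy their total mass is at least $ne^{-\e'j}P(B)$. Hence
\begin{align}
\Pr[\|X\|_\infty\le u]\le e^{\e'(u+1)}/n. \label{eq:pack}
\end{align}
Taking $u=A$ proves the statement about total variation.

Let $u_0=(\log n)/\e'-1$. If $u_0\ge0$, integrating \eqref{eq:pack} over $[0,u_0]$ gives $\E\|X\|_\infty\ge u_0-1/\e'$. If $u_0<0$, the same bound is trivial. Since $\e'\le2$, the lower bound follows.
\end{proof}

The second example is a random workload, as in \citet{HT10}.

\begin{theorem}[Lower Bound on the Gap in Noise Power]\label{thm:sphere}
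For all large $N$ there is an increment set of at most $N$ unit vectors in dimension $d=\lceil\log^2N\rceil$ such that
\[
V_2^*(\e,\delta)\le\frac{2d\log m}{\e^2},\qquad
V_2^*(\e',0)\ge(1-o(1))\frac{2d\log N}{\e'^2}.
\]
The $o(1)$ term tends to zero as $N\to\infty$, uniformly in $\e$, $\e'$ and $\delta$.
\end{theorem}

\begin{proof}
\emph{1. Gaussian noise.} Let $s=\e/\sqrt{2\log m}\le\e$, and use the noise $\mathcal N(0,s^{-2}I)$. For a unit shift, the privacy loss has the distribution of $\Lambda=s^2/2+s\xi$, where $\xi$ is standard normal. Put $z=\e/s-s/2$, so that $z>0$ and $z^2\ge2\log m-\e$. The left side of \eqref{eq:dp} equals
\[
\E(1-e^{\e-\Lambda})_+\le s\,\E(\xi-z)_+\le\frac{s\,e^{-z^2/2}}{\sqrt{2\pi}}\le\frac{\e\,e^{1/2}}{m\sqrt{2\pi}}\le\delta .
\]
This proves the first bound for any set of unit vectors.

\emph{2. The increment set.} Fix $0<\zeta<1$ and let $\rho^2=2(1-\zeta)(\log N)/d$. For a unit vector $y$ and a uniformly random unit vector $v$, the density of $\langle y,v\rangle$ on $[-1,1]$ is $c_d(1-u^2)^{(d-3)/2}$, with $c_d\ge1/2$ for $d\ge3$. Since $d\rho^4=O(1)$,
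\[
\Pr\Big[\langle y,v\rangle\ge\rho+\frac1d\Big]\ge\frac1{2d}\Big(1-\big(\rho+\tfrac2d\big)^2\Big)^{d/2}=N^{-1+\zeta-o(1)}.
\]
Let $S$ consist of $\lfloor N/2\rfloor$ independent random unit vectors and their negatives. Take a $(1/d)$-net of the sphere with at most $(3d)^d$ points. The probability that some point $y$ of the net has $\max_{v\in S}\langle y,v\rangle<\rho+1/d$ is at most $(3d)^d\exp(-N^{\zeta-o(1)})$, which tends to zero. We can therefore fix $S$ with
\begin{align}
\max_{v\in S}\langle y,v\rangle\ge\rho\|y\|_2\qquad\text{for all }y\in\R^d. \label{eq:cover}
\end{align}

\emph{3. Pure privacy.} Let $X$ be purely $\e'$-private with finite power. Let $Z$ be the sum of $X$ and independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma^2=\sqrt{\log N}/\e$. The density $f$ of $Z$ is smooth and positive, and $f(x+v)\le e^{\e'}f(x)$ for all $x$ and all $v\in S$.

The function $\log f(x)+\|x\|_2^2/(2\sigma^2)$ is the logarithm of a Laplace transform, so it is convex. Hence, for $v\in S$,
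\[
\langle\nabla\log f(x),v\rangle\le\log\frac{f(x+v)}{f(x)}+\frac1{2\sigma^2}\le(1+o(1))\e'.
\]
By \eqref{eq:cover}, $\|\nabla\log f\|_2\le(1+o(1))\e'/\rho$ everywhere. Integration by parts gives $d=-\E\langle Z,\nabla\log f(Z)\rangle$. By the Cauchy--Schwarz inequality,
\[
\E\|X\|_2^2+d\sigma^2=\E\|Z\|_2^2\ge(1-o(1))\frac{d^2\rho^2}{\e'^2}=(1-\zeta-o(1))\frac{2d\log N}{\e'^2}.
\]
The term $d\sigma^2\le4d\sqrt{\log N}/\e'^2$ is of lower order. Letting $\zeta$ tend to zero slowly with $N$ completes the proof.
\end{proof}

\section{Tightness of the Lower and Upper Bounds}\label{sec:tight}

We now compare the bounds as $m\to\infty$, with $\e\in(0,1]$ varying in any way. Put $\gamma=(\log m)^{-1/2}$, and define the largest possible gap
\[
\Gamma_r(N):=\sup\frac{V_r^*((1+\gamma)\e,0)}{V_r^*(\e,\delta)}.
\]
The supremum is over all dimensions, all increment sets of size at most $N$, and, for $r=1$, all norms.

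\begin{theorem}[Tightness for Noise Amplitude and Noise Power]\label{thm:tight}
Let $r\in\{1,2\}$, $\e\le1$, and $m,N\to\infty$. Then
\begin{align}
(1-o(1))\frac{\log N}{\log m}\le\Gamma_r(N)\le(1+o(1))\left\lceil\frac{\log N}{\log m-10\sqrt{\log m}}\right\rceil. \label{eq:tight}
\end{align}
In particular:
\begin{itemize}
\item For each fixed integer $k\ge1$, the largest $N$ allowed by \eqref{eq:condition} satisfies $N=m^{k-o(1)}$ and $\Gamma_r(N)\to k$.
\item If $\log N/\log m\to\infty$, then $\Gamma_r(N)=(1+o(1))\log N/\log m$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, take $\e'=(1+\gamma)\e$. Use Theorem~\ref{thm:hist} with $n=\lfloor N/2\rfloor$ when $r=1$, and Theorem~\ref{thm:sphere} when $r=2$. In the first special case, the ceiling is at most $k$ and $\log N/\log m\to k$. In the second, the ceiling changes its argument by a factor $1+o(1)$.
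\end{proof}

Theorem~\ref{thm:hist} also shows that the threshold in Theorem~\ref{thm:pure} has the right exponent. If $N\ge m^{1+c}$ for a fixed $c>0$ and $\e'=(1+o(1))\e$, then the distance from truncated Laplacian noise on a histogram to every purely $\e'$-private noise tends to $1$.

\section{Beyond Noise-Adding Mechanisms}\label{sec:beyond}

For linear queries, the restriction to additive noise can be removed by averaging over datasets. Reductions of this type are standard \citep{BDKT12,GV16}. We include a short version that keeps track of the dataset size.

\begin{theorem}[Arbitrary Mechanisms for Linear Queries]\label{thm:linear}
Let $q$ be a nonzero linear query on a universe of size $U$. Let $\e,\delta>0$, and let $\M$ be an $(\e,\delta)$-differentially private mechanism with $\E\|\M(h)-q(h)\|^r\le W<\infty$ on all datasets of size at most $U/\delta$. Let $0<\gamma\le1$, and let $k\ge1$ be an integer with
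\[
\log(2U)\le k\Big(\log\frac m2-\frac{10}{\gamma}\Big).
\]
Then some purely $(1+\gamma)\e$-private noise-adding mechanism for $q$ has cost at most $(1+\gamma)kW$ on every dataset.
\end{theorem}

\begin{proof}
Let $L=\lceil1/\delta\rceil$, and let $h$ be uniform on $\{0,\dots,L-1\}^U$. The random vector $X=\M(h)-q(h)$ has cost at most $W$. For a fixed $h$ with $h_j\ge1$,
\begin{align*}
\Pr[\M(h)-q(h)+a_j\in B]&=\Pr[\M(h)\in B+q(h-e_j)]\\
&\le e^\e\Pr[\M(h-e_j)-q(h-e_j)\in B]+\delta .
\end{align*}
The event $h_j=0$ has probability $1/L\le\delta$. Averaging over $h$ gives
\[
\Pr[X+a_j\in B]\le e^\e\Pr[X\in B]+2\delta .
\]
The same argument with $h+e_j$ handles $-a_j$. Thus $X$ is an $(\e,2\delta)$-private noise, and Theorem~\ref{thm:main} applies with $m/2$ in place of $m$.
\end{proof}

Consequently, any lower bound on purely private noise for a linear query, in any norm, yields a lower bound for all approximately private mechanisms on large datasets. For example, the lower bounds of Section~\ref{sec:lower} hold for all purely private mechanisms on datasets of unbounded size: take $k=1$, and let $\delta$ and then $\gamma$ tend to zero.

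Lemma~\ref{lem:key} also applies to algorithms with no linear structure, because the group can act on the dataset instead of the output. In the next theorem, neighboring datasets differ by the replacement of one record.

\begin{theorem}[Arbitrary Algorithms on Independent Records]\label{thm:any}
Let $\M$ be an $(\e,\delta)$-differentially private algorithm on $\{1,\dots,U\}^n$, with any measurable output space. Let $\pi$ be a product distribution on its inputs, and let $\e'>\e$. There is a purely $2\e'$-private algorithm $\M'$, which may depend on $\pi$, such that
\[
\E_{x\sim\pi}\,\TV\big(\M(x),\M'(x)\big)\le\frac{4nU\delta}{e^{\e'}-e^\e}.
\]
\end{theorem}

\begin{proof}
We may assume that $\delta>0$ and that the claimed bound is less than $1$. We identify $\M(x)$ with its distribution.

Suppose first that all the marginal probabilities of $\pi$ are positive and rational. Choose $L$ and maps $\phi_i:\Z_L\to\{1,\dots,U\}$ that send the uniform distribution to the $i$th marginal, and put $\phi(y)=(\phi_i(y_i))_{i\le n}$. Let $P$ be the joint distribution of a uniform $y\in\Z_L^n$ and a sample from $\M(\phi(y))$. The group $\Z_L^n$ acts by translating $y$. Let $S$ be the set of its elements with exactly one nonzero coordinate.

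Over a point $y$ with $\phi(y)=x$, the measure $TP$ equals
\[
L^{-n}\Big(\M(x)\vee\bigvee_{x'}e^{-\e}\M(x')\Big),
\]
where $x'$ runs over the $n(U-1)$ neighbors of $x$. So $|TP|-1\le n(U-1)e^{-\e}\delta$. Lemma~\ref{lem:key} gives a probability measure $P'$ with
\[
\TV(P,P')\le\beta:=\frac{2n(U-1)\delta}{e^{\e'}-e^\e}.
\]
Its restrictions $P'_y$ to the fibers satisfy $P'_y\le e^{\e'}P'_{y'}$ whenever $y-y'\in S$. In particular none of them vanishes, and $\M''(y)=P'_y/|P'_y|$ is purely $2\e'$-private.

The marginal of $y$ under $P'$ is within distance $\beta$ of uniform. Replacing that marginal by the uniform distribution therefore moves $P'$ by at most $\beta$. Hence, for uniform $y$,
\[
\E_y\,\TV\big(\M(\phi(y)),\M''(y)\big)\le2\beta .
\]
On input $x$, let $\M'$ choose each $y_i$ independently and uniformly from $\phi_i^{-1}(x_i)$ and run $\M''(y)$. For neighboring inputs these choices can be coupled to differ in one coordinate, so $\M'$ is purely $2\e'$-private. By convexity, its average distance from $\M$ is at most $2\beta$.

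The claimed bound is strictly larger than $2\beta$. A general $\pi$ can therefore be replaced by a product distribution with positive rational marginals whose total variation distance from $\pi$ is less than the difference.
\end{proof}

For instance, let $\e\le1$ and $\delta=o(\e/n)$. Then every $(\e,\delta)$-private algorithm on $n$ bits is within total variation distance $o(1)$ of a single purely $3\e$-private algorithm, on all but an $o(1)$ fraction of the inputs. The closest earlier result we know is that of \citet{RRST16}. They showed that, on product distributions, approximate privacy implies bounded max-information, which is one consequence of pure privacy. Their bound does not depend on $U$, but it does not produce a purely private algorithm.

\section{Conclusion and Discussion}\label{sec:conclusion}

For a query with $N$ increments, the value of $\delta$ is limited by the ratio $\log N/\log m$, whatever the dimension and the norm. When $N=o(m)$, approximate privacy gives no asymptotic advantage beyond that of a factor $1+o(1)$ in $\e$. This is the counterpart, for all linear queries, of the behavior that \citet{GDGK} found for one query. For $\e\le1$ and $m\to\infty$, the largest advantage at the $k$th threshold $N=m^{k-o(1)}$ is asymptotically $k$, and their truncated Laplacian mechanism attains it.

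Several questions remain open. When $\log N/\log m$ tends to a non-integer $a>1$, inequality \eqref{eq:tight} places the largest gap between $a$ and $\lceil a\rceil$, and we do not know its value. Lemma~\ref{lem:key} gives no efficient sampler. Theorem~\ref{thm:linear} needs accuracy on large datasets, and we do not know whether it holds at every dataset size. Finally, Theorems~\ref{thm:pure} and \ref{thm:main} assume finitely many increments, and it would be useful to find the quantity that replaces $N$ for a continuous increment set.

\end{document}
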